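# THE SIZE OF EXPLICIT DUALS IN HOMOGENEOUS PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The dual which Eisenberg [1] attached to a homogeneous program has the multipliers as its only variables, but the primal variables survive in it under a quantifier. One would like to replace the quantifier by a formula. We consider homogeneous formulas built, two terms at a time, by the composition rule for convex functions. Any depth, any real constants and any reuse of terms are allowed. We show that for a certain norm on $R^n$, given by $2n$ linear forms, no such formula of polynomial size does better than the Euclidean norm, apart from logarithmic factors. We also show that coming within a fixed factor of the optimal value requires nearly exponential size.

Let $\psi$ be a norm\* on $R^n$ and let $\psi^\circ(s)=\max\{sy\mid \psi(y)\le1\}$. When $Ay\ge b$ is solvable we have

$$\min\{\psi(y)\mid Ay\ge b\}=\max\{bx\mid x\ge0,\ \psi^\circ(xA)\le1\}.\tag{1}$$

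These are the programs of [1], with $y$ written as a difference of non-negative vectors. The last constraint says that $xAy\le\psi(y)$ for all $y$.

> \* We write $xy$ for the inner product, $|x|$ for the Euclidean norm, $\mathbf 1=(1,\dots,1)$, $t_+=\max(t,0)$ and $t_-=(-t)_+$. A vector is *$r$-sparse* if it has at most $r$ non-zero coordinates. A standard Gaussian vector of the appropriate dimension is denoted by $g$, and its law by $\gamma$. The letters $C,c$ denote positive absolute constants which may change from line to line, and $n$ is assumed large.

A *convex circuit* of size $S$ is a sequence $f_1,\dots,f_S$ of real-valued functions. Each is either an *input*, meaning an arbitrary affine function, or has the form $\Phi(f_i,f_j)$ with $f_i,f_j$ earlier terms. Here $\Phi:R^2\to R\cup\{+\infty\}$ is any lower semicontinuous convex function which is non-decreasing in each argument that is not an input. This is the rule of disciplined convex programming [2] for atoms of two arguments. It covers input-convex neural networks [3], and value functions of finite-horizon Markov decision processes with rewards linear in the data.

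An *explicit dual of ratio $D$* is a positively homogeneous function $h$, the last term of a convex circuit, with the following property. Whenever $Ay\ge b$ is solvable, replacing $\psi^\circ$ by $h$ in (1) gives a value between $v/D$ and $v$, where $v$ is the true value. Taking $A$ to be a single row, one sees that this means

$$\psi^\circ\le h\le D\psi^\circ .\tag{2}$$

We shall use the norm

$$\psi(y)=\max(\|y\|_\infty,\|Uy\|_\infty),\qquad U\text{ orthogonal},\tag{3}$$

which is itself a convex circuit of size $4n$. Its dual is $\psi^\circ(s)=\min\{\|x'\|_1+\|x''\|_1\mid x'+U^Tx''=s\}$, so with auxiliary variables there is a short exact dual. Without them there are two obvious choices:

- The function $\sqrt n\,|s|$ has size $2n$ and ratio $\sqrt n$. By John's theorem [4] every norm has an explicit dual this good.
- Listing the vertices of the unit ball of $\psi$ gives ratio $1$ and size at most $2\cdot8^n$.

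We shall prove (Theorems 1 and 2) that for most $U$ every explicit dual satisfies

$$D\ \ge\ \frac{c\sqrt n}{\log^{11}(nS)}\qquad\text{and}\qquad \log(nS)\ \ge\ \frac{cn}{D^{14}\log^7n}.$$

Thus, apart from logarithms, the first choice is optimal for polynomial size and the second for fixed ratio. Theorem 3 gives weaker bounds for a specific $U$.

Hertrich and Loho [5] bound the size of input-convex networks from below by extension complexity, which here is at most $4n$. Circuits of maxima and sums are treated in [6], with approximation in [7] and with scalar multiplication in [8]. We know of no earlier bound, for a polytope with a short linear description, that allows a large ratio together with arbitrary coefficients and unlimited depth. Our plan of replacing the terms one at a time by simple functions is Razborov's [9]. The convex geometry that makes the replacement possible is in Lemmas 3 and 7.

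**Assumption $A_1$.** For all $r$ and all $r$-sparse $v,w$ we have $|vUw|\le6(r\log n/n)^{1/2}|v||w|$.

A uniformly random orthogonal matrix satisfies $A_1$ with probability tending to $1$. Indeed, for fixed unit vectors $\Pr[|vUw|>t]\le2e^{-nt^2/2}$. One takes $t^2=8r\log n/n$ and sums over $r$ and over $\frac14$-nets of the sparse unit vectors, which need at most $(9n)^r$ points.

Put $m=2n$, $\Lambda=\log m$, and

$$B=-\frac12\begin{bmatrix}0&U^T\\U&0\end{bmatrix}.$$

Let $Z$ be a centered Gaussian vector in $R^m$ with covariance $I+B$. Note that $\|B\|=\frac12$. Call $B$ *$(r,\delta)$-small* if $|vBw|\le\delta|v||w|$ for all $r$-sparse $v,w$. Under $A_1$,

$$B\text{ is }\big(r,\ 3(r\log n/n)^{1/2}\big)\text{-small for every }r.\tag{4}$$

By a *dynamic program* of length $L$ we mean the last of $L$ functions on $R^m$, each of which is a coordinate, or $\max(u,w)$, or $\alpha u+\alpha'w$. Here $u,w$ are earlier terms and $\alpha,\alpha'\ge0$. We first show that an explicit dual yields a dynamic program which tells $g$ from $Z$.

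**Lemma 1.** If the norm (3) has an explicit dual of ratio $D$ and size $S$, then there is a dynamic program $f$ of length $L\le CnS^3$ with

$$f(\mathbf 1)\le4n,\qquad Ef(g)=\sqrt2\,Ef(Z)\ge cn/D .$$

**Proof.** The map $y\mapsto(y,Uy)$ multiplies lengths by $\sqrt2$ and takes the unit ball of $\psi$ onto a central section of $[-1,1]^{m}$. That section has volume at least $2^n$ by Vaaler's theorem [10]. Urysohn's inequality [4] then gives $E\psi^\circ(g)\ge cn$. After dividing by $D$, we have a circuit $h\le\psi^\circ$ with $Eh(g)\ge cn/D$.

Each $\Phi$ is an increasing limit of maxima of finitely many affine minorants, and these have non-negative coefficients on arguments that are not inputs. By monotone convergence we may replace every $\Phi$ by such a maximum, losing at most half of $Eh(g)$.

Next delete all constant terms. This replaces $h(s)$ by $\lim_{t\to\infty}h(ts)/t$, which lies between $h$ and $\psi^\circ$ because $h(0)\le0$. Every term other than an input now has the form

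$$f_v=\max_{\alpha\in K}(\alpha_1f_i+\alpha_2f_j),\qquad K\text{ a polygon}.$$

Let $\varepsilon=1/(4S)$. There are a point $\alpha^0\in K$ and a polygon $K'$ with at most $CS^2$ vertices such that $(1-\varepsilon)K+\varepsilon\alpha^0\subset K'\subset K$. (Put $K$ in John's position about $\alpha^0$ and take the convex hull of an $\varepsilon$-net.) Replace each $K$ by $K'$. The new terms satisfy

$$f_v(s)\ge f'_v(s)\ge\theta_vf_v(s)-(1-\theta_v)f_v(-s),\qquad\theta_v=(1-\varepsilon)^v .$$

For inputs both relations are equalities. For the inductive step use the point $(1-\varepsilon)\alpha+\varepsilon\alpha^0$, with $\alpha$ optimal at $s$, and the inequalities $f_i(s)\ge-f_i(-s)$. Since $\theta_S\ge\frac34$, we again lose at most half of the expectation. The resulting function $h_1\le\psi^\circ$ is built from linear functions by $CS^3$ maxima and non-negative combinations.

Now substitute $s=x'+U^Tx''$, with $x=(x',x'')\in R^m$. As in [5, Proposition 3.2], we shift each term to make it monotone. Each term $u$ is the support function of a polytope. Let $\beta(u)$ be the coordinatewise minimum of that polytope, and put $\bar u(x)=u(x)-\beta(u)x$. This operation annihilates linear functions and commutes with non-negative combinations. It takes $\max(u,w)$ to $\max(\bar u+px,\bar w+qx)$ with $p,q\ge0$. Hence $f=\bar h_1$ is a dynamic program of length at most $CmS^3$.

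Since $h_1(x'+U^Tx'')\le\|x\|_1$, the last polytope lies in $[-1,1]^m$, and so $f(\mathbf 1)\le2m$. Finally, $x'+U^Tx''$ has covariance $2I$ when $x=g$, and covariance $I$ when $x=Z$. q.e.d.

We require four facts about Gaussian vectors.

(i) Let $A_0,A_1$ have barycenters $x_0,x_1$ under $\gamma$, and let $Q\supset\frac12(A_0+A_1)$. Then

$$\gamma(Q)^2\ge\gamma(A_0)\gamma(A_1)\exp(|x_0-x_1|^2/4).\tag{5}$$

To see this put $v=(x_0-x_1)/2$. Apply the Prékopa–Leindler inequality [4] to the Gaussian density multiplied by $e^{vx}1_{A_0}$, by $e^{-vx}1_{A_1}$ and by $e^{|v|^2/2}1_Q$. Then use Jensen's inequality.

(ii) A density $e^{-W}$ with $\nabla^2W$ positive definite has covariance at most $E(\nabla^2W)^{-1}$ (Brascamp and Lieb [11]). A standard consequence is that, conditionally on a convex set with barycenter $\bar x$, we have $Ee^{v(g-\bar x)}\le e^{|v|^2/2}$.

(iii) If two Gaussian vectors have the same mean, and all differences of coordinates have at least as large a variance in the second, then the second has at least as large an expected maximum (Sudakov and Fernique; see [12]).

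(iv) The last fact is an interpolation formula of the kind used in [12] and [13]. Let $\Pi$ be the orthogonal projection on a subspace $F$, and write $x=(z,w)\in F\oplus F^\perp$. Let

$$\Theta(x)=1_G(z)e^{-V(x)},$$

where $G$ and $V\ge0$ are Borel, and $V$ has bounded continuous first and second derivatives in $w$. These derivatives are denoted $\nabla V$ and $\nabla^2V$. Fix $\mu\in F$. For $0\le t\le1$ let $E_t$ refer to the Gaussian law with mean $t\mu$ and covariance $\Sigma=I+tB$. Put

$$\langle\rho\rangle=E_t[\rho\,\Theta]/E_t\Theta,\qquad\xi=\Sigma^{-1}(x-t\mu),\qquad\zeta=\Pi\xi-\nabla V .$$

Differentiating the density, and integrating by parts in $w$ only, gives

$$\frac d{dt}\log E_t\Theta=\langle\mu\xi\rangle+\tfrac12\big\langle\zeta B\zeta-\operatorname{tr}(\Pi B\Pi\Sigma^{-1})-\operatorname{tr}(B\nabla^2V)\big\rangle .\tag{6}$$

When $E_t\Theta\ge e^{-u}$, Jensen's inequality gives $\langle\rho\rangle\le u+\log E_te^\rho$. Also $\Sigma^{-1}\le2I$, so $E_t\exp(|\Pi'\xi|^2/8)\le2^{j/2}$ for every orthogonal projection $\Pi'$ of rank $j$. Hence, for any $N$ such projections,

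$$\langle\max|\Pi'\xi|^2\rangle\le C(u+j+\log N).\tag{7}$$

If (6) is at most $J\ge0$ whenever $E_t\Theta\ge e^{-u}$, then

$$E_1\Theta\le e^J(E_0\Theta+e^{-u}).\tag{8}$$

We now describe the simple functions. Let $\mathcal P(N,r)$ consist of the maxima of at most $N$ affine *pieces* whose slopes are non-negative, $r$-sparse, and of coordinate sum at most $1$. The value $N=\infty$ means any finite number. Redundant pieces are always dropped. The *cell* of a piece is the polyhedron on which it attains the maximum, so distinct cells meet in null sets. For random vectors $X,Y$ put

$$d_{X,Y}(p,q)=E\big(p(X)-q(X)\big)_++E\big(q(Y)-p(Y)\big)_+ .$$

This satisfies the triangle inequality.

**Lemma 2.** Let $B$ be $(2r,\delta)$-small with $\delta\le\frac12$. Let $X=g-\eta\mathbf 1$ and $Y=\tau Z+\eta'\mathbf 1$, where $\tau\ge1$ and $\eta,\eta'\ge0$, and let $2\le N\le\infty$. Suppose that for each $p\in\mathcal P(N^2,2r)$ there is $q\in\mathcal P(N,r)$ with $d_{X,Y}(p,q)\le\varepsilon$. Then every dynamic program $f$ of length $L$ satisfies

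$$Ef(g)\le\tau Ef(Z)+\big(\eta+\eta'+L\varepsilon+(1+\delta-\tau)_+E\|Z\|_\infty\big)f(\mathbf 1).\tag{9}$$

**Proof.** Divide each non-zero term $f_v$ by $f_v(\mathbf 1)$. Every step then has the form $\alpha u+\alpha'w$ with $\alpha+\alpha'\le1$, or $\max(\alpha u,\alpha'w)$ with $\alpha,\alpha'\le1$. These operations are monotone and non-expansive in the maximum norm, and they take two members of $\mathcal P(N,r)$ into $\mathcal P(N^2,2r)$.

For coordinates put $p_v=q_v=f_v$. Otherwise obtain $p_v$ by applying the $v$-th operation to the earlier $q$'s, and obtain $q_v$ from $p_v$ by the hypothesis. By induction,

$$f_v-q_v\le\sum_{j\le v}(p_j-q_j)_+,\qquad q_v-f_v\le\sum_{j\le v}(q_j-p_j)_+ .$$

Thus $Ef(X)-Ef(Y)\le L\varepsilon+Eq(X)-Eq(Y)$, where $q=q_L$.

Differences of slopes of $q$ are $2r$-sparse. So (iii) gives $Eq(g)\le Eq(\tau'Z)$ with $\tau'=\max(\tau,1+\delta)$. As $q$ is monotone, $Eq(X)-Eq(Y)\le(\tau'-\tau)E\|Z\|_\infty$. Finally $f(g)\le f(X)+\eta$ and $f(Y)\le\tau f(Z)+\eta'$. q.e.d.

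The next lemma says that an arbitrary polyhedral convex function has a substitute with few pieces. De, Nadimpalli, O'Donnell and Servedio [14] obtain such substitutes for Gaussian suprema under a single law, with a number of pieces doubly exponential in the reciprocal of the error. We need an exponentially small error, and can have it because the two sides are tested at different variances.

**Lemma 3.** Let $\Lambda\le k\le m$. Let $K$ be a polytope in the unit ball of $R^m$, and let $p$ be a maximum of finitely many affine functions with slopes in $K$. Then there is a maximum $q$ of at most $\exp(Ck^2)$ affine functions with slopes in $K$ such that $d_{g,\,1.1g}(p,q)\le e^{-k}$.

**Proof.** Write $X=g$, $Y=1.1g$, $d=d_{X,Y}$ and $\alpha=e^{-4k}$. Among maxima with slopes in $K$ and no more pieces than $p$, let $q_0$ minimize

$$d(p,q_0)+\alpha\,[Eq_0(Y)-Eq_0(X)].$$

The bracket lies in $[0,\sqrt m]$, since $t\mapsto Eq_0(tg)$ is even and convex. The minimum exists, because $q_0(0)$ stays bounded along a minimizing sequence and a piece whose constant tends to $-\infty$ may be dropped. Comparison with $p$ gives $d(p,q_0)\le\alpha\sqrt m$.

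Consider a cell $Q$ of $q_0$, with slope $\lambda$. Let $a,a'$ be the probabilities that $X$ and $Y$ lie in $Q$, and let $\bar x,\bar y$ be their conditional means. Let $\ell$ be an affine function whose slope is a feasible direction for $K$ at $\lambda$. Add $t\ell$ to the piece and let $t\downarrow0$. Minimality gives

$$\alpha\big(E[\ell(X);X\in Q]-E[\ell(Y);Y\in Q]\big)\le E[\ell(X)_-;X\in Q]+E[\ell(Y)_+;Y\in Q].\tag{10}$$

Taking $\ell=\pm1$ shows that $|\log(a/a')|\le Ck$.

Next let $v$ be a feasible unit direction with $v(\bar x-\bar y)=2t>0$, and take $\ell(x)=v(x-\frac12(\bar x+\bar y))$. By (ii), inequality (10) gives $\alpha t\le Ce^{-t^2/3}$, so that $t\le C\sqrt k$.

The direction $-\bar x$ is feasible. For if $w$ is an outer normal to $K$ at $\lambda$, then $Q+sw\subset Q$ for $s\ge0$. Hence $\Pr[g+sw\in Q]$ is non-decreasing in $s$, and its derivative $a\,w\bar x$ at $s=0$ is non-negative. We conclude that

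$$\bar x(\bar y-\bar x)\le C\sqrt k\,|\bar x|.\tag{11}$$

Let $a''$ be the Gaussian measure of $\frac12(Q+Q/1.1)$. This set is a fixed dilate of $Q$, so the numbers $a''$ sum to $1$ over the cells. Call $Q$ *good* if $a''\le a/\alpha$. The other cells have total Gaussian measure at most $\alpha$.

For a good cell, (5) applied to $Q$ and $Q/1.1$ gives $|\bar x-\bar y/1.1|\le C\sqrt k$. Together with (11), this yields $|\bar x|^2\le Ck$.

Let $\omega$ be $g$ conditioned on $Q$. The function $\log\gamma(tQ)$ is concave, by Prékopa–Leindler, and its derivative at $t=1$ is $m-E|\omega|^2$. That derivative is therefore at most $11\log(a/a')\le Ck$. Hence

$$|\bar x|^2\le Ck,\qquad T:=\operatorname{tr}(I-\operatorname{Cov}\omega)\le Ck.\tag{12}$$

We claim that a slight blurring of $\omega$ has small relative entropy. Let $\omega_t=\sqrt{1-t}\,\omega+\sqrt t\,g'$, with $g'$ an independent standard Gaussian. Its density $e^{-W}$ satisfies $I\le\nabla^2W\le I/t$. Therefore $\nabla^2W-I\le t^{-1}(I-(\nabla^2W)^{-1})$. By (ii), its Fisher information relative to $\gamma$ is

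$$E\operatorname{tr}(\nabla^2W-I)+E|\omega_t|^2-m\ \le\ (1-t)\big(T/t+|\bar x|^2\big).$$

The relative entropy of $\omega_t$ vanishes at $t=1$. By de Bruijn's identity [15], its derivative is this information multiplied by $-1/(2(1-t))$. So the entropy is at most $Ck\log(1/t)$. Fix $t=\alpha^2/m^3$; the entropy is then at most $Ck^2$.

For $y\in R^m$ let $\ell_y$ be the first piece of $q_0$ that is maximal at $y$. The function $q_0-\ell_y$ is non-negative, is affine on $Q$, and is at most $2|x-y|$ at $x$. Put $\theta=1/(4m)$. A change of variables and Jensen's inequality give

$$\gamma(\theta\bar x+(1-\theta)Q)\ge(1-\theta)^m\gamma(Q)\ge\tfrac34\gamma(Q).$$

When $\omega$ lies in this smaller set, $(q_0-\ell_y)(\bar x)\le2|\omega-y|/\theta$ for every $y$. Also $|\omega-\omega_t|\le C\sqrt{tm}$ with probability at least $\frac34$. So with probability at least $\frac12$ the point $\omega_t$ belongs to

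$$G_Q=\{y\mid(q_0-\ell_y)(\bar x)\le C\alpha\}.$$

For any law $\nu$ with relative entropy $H$ we have $\nu(G)\log(1/\gamma(G))\le H+\log2$. Hence $\gamma(G_Q)\ge\exp(-Ck^2)$.

Draw $\exp(Ck^2)$ independent Gaussian points $y_i$, enough that each $G_Q$ is missed with probability at most $\alpha$. Put $q=\max_i\ell_{y_i}$, so that $q\le q_0$. If $G_Q$ is hit, the conditional mean of $q_0-q$ on $Q$ is at most $C\alpha$. The event that $X$ falls in a cell which is not good, or whose $G_Q$ is missed, has probability at most $2\alpha$. In every case $(q_0-q)(X)\le2|X-y_1|$. By the Cauchy–Schwarz inequality, some choice of the points gives $d(q_0,q)\le C\sqrt{\alpha m}$. Then $d(p,q)\le e^{-k}$. q.e.d.

**Lemma 4.** Let $\Lambda\le k\le m/4$ and $0<\eta\le1$. Put $X=g-\eta\mathbf 1$ and $Y_0=1.1g+\eta\mathbf 1$. There are $N=\exp(Ck^2)$ and $r=\lceil Ck^2/\eta^2\rceil$ such that every $p\in\mathcal P(\infty,m)$ has some $q\in\mathcal P(N,r)$ with $d_{X,Y_0}(p,q)\le Ce^{-k}$.

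**Proof.** Shrink each slope until its coordinate sum is a multiple of $e^{-2k}$. This changes $p$ by at most $e^{-2k}\|x\|_\infty$. Group the pieces by that sum, so that $p=\max p_j$ with at most $e^{2k}+1$ groups.

Apply Lemma 3 to $p_j$, with $4k$ in place of $k$ and with $K$ the simplex of non-negative vectors having the given sum. Call the result $q_j$. The difference $p_j-q_j$ is unchanged by translation along $\mathbf 1$, so $d_{X,Y_0}(p_j,q_j)\le e^{-4k}$. Thus $\max q_j$ has at most $N$ pieces and is within $Ce^{-k}$ of $p$.

If $r\ge m$ we are done. Otherwise, for each slope $\lambda$ of $\max q_j$, let $t$ be its $(r+1)$-st largest coordinate and let $w=\min(\lambda,t\mathbf 1)$. Replace $\lambda$ by the $r$-sparse vector $\lambda-w$. (This subtraction is borrowed from Misra and Gries [16].) We have $|w|^2\le t\|w\|_1\le\|w\|_1^2/r$. So $E(wX)_+$ and $E(wY_0)_-$ are at most $Ce^{-\eta^2r/3}$. The further error is at most $CNe^{-\eta^2r/3}\le e^{-k}$. q.e.d.

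It remains to pass from independent coordinates to $Z$.

**Lemma 5.** Let $u\ge3$, and let $Q$ be an intersection of at most $e^u$ closed half-spaces with $r$-sparse normals. If $B$ is $(2ur,u^{-4})$-small, then

$$\Pr[(1+1/u)Z\in Q]\le C(\gamma(Q)+e^{-u}).$$

**Proof.** Put $Q'=Q/(1+1/u)$. We may assume that $Q\ne R^m$ and that $\Pr[Z\in Q']\ge e^{-u}$. Let $\bar x$ be the conditional mean of $Z$ on $Q'$. Jensen's inequality gives $v\bar x\le u+\frac34|v|^2$ for all $v$, so $|\bar x|^2\le3u$. Write

$$Q'=\{x\mid\nu_i(x-\bar x)\le1\text{ for all }i\}.$$

Each slack $1-\nu_i(Z-\bar x)$ then has conditional mean $1$.

Choose normals $\nu_i$ one after another, each at distance more than $15$ from the span of those already chosen, for as long as possible. Let $F$ be their span and $j$ its dimension. The $j$ corresponding slacks have a joint Gaussian density bounded by $15^{-j}$. By Markov's inequality, with probability at least $e^{-u}/2$ they are non-negative with sum at most $2j$. That simplex has volume at most $(2e)^j$. Since $15>2e^2$, we get $j\le u+1$.

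Every projection $\nu_i^\perp$ on $F^\perp$ has length at most $15$. These projections, and all vectors of $F$, are $2ur$-sparse.

Put

$$M(x)=\frac1{4u^2}\log\sum_i\exp\big(4u^2\,\nu_i(x-\bar x)\big).$$

This exceeds $\max_i\nu_i(x-\bar x)$ by an amount between $0$ and $1/(4u)$. Choose a smooth convex non-decreasing $\chi$ which vanishes up to $1+1/(4u)$ and satisfies

$$\chi(1+1/u)\ge u,\qquad\chi'\le Cu^2,\qquad\chi''\le Cu^3 .$$

Use (iv) with $V=\chi(M)$, $G=F$ and $\mu=0$. The gradient $\nabla V$ is a combination of the $\nu_i^\perp$ with total weight at most $Cu^2$. The Hessian $\nabla^2V$ is a combination of their tensor products with total absolute weight at most $Cu^4$. By (7), the right side of (6) is at most $Cu^{-4}(u+u^4)\le C$ whenever $E_t\Theta\ge e^{-u}$.

Now $\Theta=1$ on $Q'$, while $\Theta\le e^{-u}$ outside $\bar x+(1+1/u)(Q'-\bar x)$. The latter set is $Q-v$ with $v=\bar x/u$. By (8),

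$$\Pr[Z\in Q']\le C(\gamma(Q-v)+e^{-u}).$$

Finally $|v|^2\le3/u$, so $\gamma(Q-v)\le e^5\gamma(Q)+\Pr[v(g+v)>5]\le e^5\gamma(Q)+e^{-u}$. q.e.d.

**Theorem 1.** If $A_1$ holds, then every explicit dual of size $S$ for the norm (3) has ratio

$$D\ge c\sqrt n/\log^{11}(nS).$$

**Proof.** Take $f$ and $L$ from Lemma 1, and put $k=\log(Lm)\le C\log(nS)$. Let $\eta^2=C_1k^{21}/n$, with $C_1$ a large constant. We may assume $\eta\le1$, since otherwise the assertion follows from $D\ge1$.

Take $N\ge\exp(k^2)$ and $r$ from Lemma 4, and put $u=3\log N$, so that $u\le Ck^2$. By (4) and the choice of $C_1$, the matrix $B$ is $(6ur,u^{-4})$-small. Let

$$\tau=1.1(1+1/u)\le1.2,\qquad Y=\tau Z+\eta\mathbf 1 .$$

Given $p\in\mathcal P(N^2,2r)$, take $q$ from Lemma 4. For $t>0$, the cells of $q$ cut the set $\{q-p\ge t\}$ into at most $N$ polyhedra. Each is defined by at most $N+N^2$ inequalities with $3r$-sparse normals. Apply Lemma 5 to each, after translating and dilating, and sum:

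$$\Pr[(q-p)(Y)\ge t]\le C\Pr[(q-p)(Y_0)\ge t]+CNe^{-u}.$$

Integrate this over $0<t<m$. Both functions are $1$-Lipschitz and $E(q-p)_+(Y_0)\le1$, so $q(x)-p(x)\le C\sqrt m+2|x|$. Hence the range $t\ge m$ contributes at most $e^{-m}$ to $E(q-p)_+(Y)$. It follows that $d_{X,Y}(p,q)\le Ce^{-k}$.

Lemma 2 now applies, with $\tau\ge1+\delta$, and gives

$$Ef(g)\le1.2\,Ef(Z)+(2\eta+C/m)\,4n .$$

Since $1.2<\sqrt2$, Lemma 1 yields $cn/D\le Cn\eta$, which proves the theorem. q.e.d.

The bound on the number of pieces costs several powers of $\log S$. For small ratios it is better to restrict only the sparsity. We then need a counterpart of Lemma 5 for any number of pieces.

**Lemma 6.** Let $2r\le m$ and $0<\kappa\le1$, and let $B$ be $(4r,\delta)$-small. Let $q\in\mathcal P(\infty,2r)$ have cells $Q_j$, and let $W_j$ be the supports of its slopes. Let $H_j$ be a Borel set depending only on the coordinates in $W_j$, and put $\Omega=\bigcup_j(Q_j\cap H_j)$. Then

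$$\Pr[Z+\kappa\mathbf 1\in\Omega]\le e^J(\gamma(\Omega)+m^{-r}),\qquad J=Cr(\kappa\Lambda^{1/2}+\delta\Lambda^2/\kappa^2).$$

**Proof.** Let $\Omega_W$ be the union of those $Q_j\cap H_j$ for which $W_j=W$, and put $u=4r\Lambda$. There are at most $(m+1)^{2r}$ sets $W$. So it suffices to prove

$$\Pr[Z+\kappa\mathbf 1\in\Omega_W]\le e^J(\gamma(\Omega_W)+e^{-u}).$$

Take $F=R^W$. Membership in $\Omega_W$ consists of a condition $z\in G$, together with the requirement that no other piece exceed the maximum of the pieces supported in $W$. That requirement can be written

$$M(x):=\max_i\big(\nu_iw-c_i(z)\big)\le0,$$

where the $\nu_i$ are $2r$-sparse probability vectors. (If there are no other pieces, take $V=0$ below.)

Let $\tilde M(z,w)=EM(z,w+\sigma g)$ with $\sigma=\kappa/\sqrt{8\Lambda}$. Since $E\max g_i\le\sqrt{2\Lambda}$, we have $M\le\tilde M\le M+\kappa/2$. The gradient $\nabla\tilde M$ is a probability vector, and

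$$\operatorname{tr}\nabla^2\tilde M=\sigma^{-1}E[g\,\nabla M(z,w+\sigma g)]\le4\Lambda/\kappa .$$

Moreover $\nabla^2\tilde M$ is a non-negative combination of the matrices $(\nu_i-\nu_j)(\nu_i-\nu_j)^T$. Indeed this is true of $\beta^{-1}\log\sum\exp\beta(\nu_iw-c_i)$, and it persists under Gaussian averaging and as $\beta\to\infty$. Hence $|\operatorname{tr}(B\nabla^2\tilde M)|\le4\delta\Lambda/\kappa$.

Choose a smooth convex non-decreasing $\chi$ which vanishes up to $-\kappa/2$ and satisfies

$$\chi(0)\ge u,\qquad\chi'\le Cu/\kappa,\qquad\chi''\le Cu/\kappa^2 .$$

Use (iv) with $V=\chi(\tilde M)$ and $\mu=\kappa1_W$. Put $\Gamma=u\Lambda/\kappa^2$. The entries of $B$ are at most $\delta$ in absolute value, and so

$$\operatorname{tr}\nabla^2V\le C\Gamma,\qquad|\operatorname{tr}(B\nabla^2V)|\le C\delta\Gamma,\qquad\|\nabla V\|_1^2/r\le C\Gamma .$$

Sort the coordinates of $\nabla V$ and cut them into blocks of $2r$. This writes $\nabla V$ as a sum of $2r$-sparse vectors whose lengths total at most

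$$R=|\nabla V|+\|\nabla V\|_1/\sqrt{2r}.$$

Let $\rho$ be the greatest length of a restriction of $\xi$ to $2r$ coordinates. If $E_t\Theta\ge e^{-u}$, then $\langle\rho^2\rangle\le Cu$ by (7). Integration by parts gives

$$\langle|\nabla V|^2\rangle=\langle\operatorname{tr}\nabla^2V-\xi\nabla V\rangle\le C\Gamma+\langle\rho R\rangle ,$$

and therefore $\langle R^2\rangle\le C\Gamma$.

In (6) we have $|\zeta B\zeta|\le\delta(\rho+R)^2$ and $|\mu\xi|\le\kappa\sqrt{2r}\,\rho$, and the first trace is at most $4\delta r$ in absolute value. So (6) is at most $J$.

If $Z+\kappa\mathbf 1\in\Omega_W$, then $M\le-\kappa$ at the point $Z+\kappa1_W$, and $\Theta=1$ there. On the other hand $\Theta\le1_{\Omega_W}+e^{-u}$ everywhere. Now apply (8), absorbing a factor $2$ by using $u+\log 2$ in place of $u$ throughout. q.e.d.

**Lemma 7.** Let $2r\le m$ and $0<\eta\le1$. For a sufficiently small absolute constant $c_1$ put $\kappa=c_1\eta^2\Lambda^{-1/2}$ and $\delta=c_1^3\eta^6\Lambda^{-3}$. Let $B$ be $(4r,\delta)$-small, and let $X=g-\eta\mathbf 1$ and $Y=Z+(\eta+\kappa)\mathbf 1$. Then every $p\in\mathcal P(\infty,2r)$ has some $q\in\mathcal P(\infty,r)$ with

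$$d_{X,Y}(p,q)\le Cm\,e^{-\eta^2r/4}.$$

**Proof.** Choose $c_1$ so that $J\le\eta^2r/4$ in Lemma 6. Let $\lambda_j$ be the slopes of $p$, and let $t_j\le1/r$ be the $(r+1)$-st largest coordinate of $\lambda_j$. Put

$$\lambda_j(t)=\big(\lambda_j-\min(t,t_j)\mathbf 1\big)_+ .$$

Let $\Delta(t)$ be the minimum of $d_{X,Y}(p,q)$ over the functions $q=\max_j(\lambda_j(t)x+c_j)$, where $c_j=-\infty$ is allowed. The minimum exists as in Lemma 3. The function $\Delta$ is Lipschitz, $\Delta(0)=0$, and all $\lambda_j(1/r)$ are $r$-sparse. So it suffices to bound the upper right derivative of $\Delta$ by $Crm\,e^{-\eta^2r/4}$.

Fix $t$ and a minimizer $q$. Consider a cell $Q_j$ with $t<t_j$. Its slope has support $W_j$ with $r<|W_j|\le2r$. Let $a_j(x)$ be the average of the coordinates of $x$ in $W_j$. By continuity there is $\theta_j$ for which the sets

$$(Q_j\cap\{a_j\ge\theta_j\})+\eta\mathbf 1,\qquad(Q_j\cap\{a_j\le\theta_j\})-\eta\mathbf 1$$

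have the same Gaussian measure $\pi_j$. Their midpoints lie in $Q_j$, and their barycenters are at least $2\eta\sqrt r$ apart. By (5), $\pi_j\le e^{-\eta^2r/2}\gamma(Q_j)$. Summing over these cells,

$$\Pr\Big[X\in\bigcup_j Q_j\cap\{a_j\ge\theta_j\}\Big]\le e^{-\eta^2r/2}.$$

The same bound holds for $g+\eta\mathbf 1$ with the inequalities $a_j\le\theta_j$. Lemma 6, translated by $\eta\mathbf 1$, then gives

$$\Pr\Big[Y\in\bigcup_j Q_j\cap\{a_j\le\theta_j\}\Big]\le2e^{-\eta^2r/4}.$$

Let $\theta'_j$ be the point of $[-m,m]$ nearest to $\theta_j$. Increase $t$ by $s$, and increase each of these $c_j$ by $s|W_j|\theta'_j$. At $s=0$ the function $q$ changes at the rate $|W_j|(\theta'_j-a_j(x))$ inside $Q_j$, and at rate zero inside the remaining cells. By the triangle inequality and dominated convergence, the upper right derivative of $\Delta$ is at most

$$2r\Big(2m\cdot3e^{-\eta^2r/4}+E(\|X\|_\infty-m)_++E(\|Y\|_\infty-m)_+\Big).$$

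The last two expectations are at most $e^{-m}$. q.e.d.

**Theorem 2.** If $A_1$ holds, then every explicit dual of ratio $D$ and size $S$ for the norm (3) satisfies

$$\log(nS)\ge cn/(D^{14}\log^7n).$$

**Proof.** Take $f$ and $L$ from Lemma 1. Put $\eta=c_2/D$ with $c_2$ small, and take $\delta$ from Lemma 7. By (4), $B$ is $(4r,\delta)$-small for $r=\lfloor c\eta^{12}n/\Lambda^7\rfloor$. We may assume $r\ge1$, since otherwise there is nothing to prove; in particular $D\le n$.

Lemmas 2 and 7, with $\tau=1$ and $N=\infty$, give

$$Ef(g)-Ef(Z)\le\big(C\eta+CLm\,e^{-\eta^2r/4}\big)4n .$$

The left side is at least $cn/D$. If $c_2$ is small enough, it follows that $Lm\,e^{-\eta^2r/4}\ge c/D$. Hence $\eta^2r\le C\log(nS)$. q.e.d.

In particular the support function of a polytope with $4n$ facets may require input-convex networks of size $\exp(cn/\log^7n)$, at every depth and even within a factor $2$.

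We conclude with an example that involves no random choice. Gaussian vectors correlated through a Hadamard matrix were used against Boolean circuits of bounded depth by Raz and Tal [17].

**Assumption $A_2$.** All entries of the orthogonal matrix $U$ are $\pm n^{-1/2}$.

**Theorem 3.** If $A_2$ holds, then every explicit dual of ratio $D$ and size $S$ for the norm (3) satisfies

$$D\ge cn^{1/4}/\log^6(nS),\qquad\log(nS)\ge c\sqrt n/(D^8\log^3n).$$

**Proof.** Assumption $A_1$ was used only through (4). Under $A_2$ the matrix $B$ is $(r,r/\sqrt n)$-small for every $r$. In the proof of Theorem 1 we now need $6ur/\sqrt n\le u^{-4}$, which holds with $\eta^2=C_1k^{12}/\sqrt n$. In the proof of Theorem 2 we may take $r=\lfloor c\eta^6\sqrt n/\Lambda^3\rfloor$. The rest is unchanged. q.e.d.

Two questions are left open. We have not determined the least size for ratios between a power of $\log n$ and $\sqrt n$. Nor have we treated inhomogeneous constraint functions which merely have the right level set and do not satisfy (2).

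## REFERENCES

1. Eisenberg, E., "Duality in Homogeneous Programming," Operations Research Center, University of California, Berkeley, Research Report 8, 1961.
2. Grant, M., S. Boyd, and Y. Ye, "Disciplined Convex Programming," in *Global Optimization: From Theory to Implementation*, Springer, 2006.
3. Amos, B., L. Xu, and J. Z. Kolter, "Input Convex Neural Networks," arXiv:1609.07152.
4. Artstein-Avidan, S., A. Giannopoulos, and V. D. Milman, *Asymptotic Geometric Analysis, Part I*, American Mathematical Society, 2015.
5. Hertrich, C., and G. Loho, "Neural Networks and (Virtual) Extended Formulations," arXiv:2411.03006.
6. Jerrum, M., and M. Snir, "Some Exact Complexity Results for Straight-Line Computations over Semirings," *J. ACM*, vol. 29, 1982.
7. Jukna, S., and H. Seiwert, "Approximation Limitations of Pure Dynamic Programming," arXiv:2012.12831.
8. Hertrich, C., and M. Stargalla, "Tropical Circuits with Scalar Multiplication Gates," arXiv:2607.11540.
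9. Razborov, A. A., "Lower Bounds on the Monotone Complexity of Some Boolean Functions," *Soviet Math. Doklady*, vol. 31, 1985.
10. Vaaler, J. D., "A Geometric Inequality with Applications to Linear Forms," *Pacific J. Math.*, vol. 83, 1979.
11. Brascamp, H. J., and E. H. Lieb, "On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems," *J. Functional Analysis*, vol. 22, 1976.
12. Chatterjee, S., "An Error Bound in the Sudakov–Fernique Inequality," arXiv:math/0510424.
13. Chernozhukov, V., D. Chetverikov, and K. Kato, "Comparison and Anti-concentration Bounds for Maxima of Gaussian Random Vectors," *Probab. Theory Related Fields*, vol. 162, 2015.
14. De, A., S. Nadimpalli, R. O'Donnell, and R. A. Servedio, "Sparsifying Suprema of Gaussian Processes," arXiv:2411.14664.
15. Bakry, D., I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.
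16. Misra, J., and D. Gries, "Finding Repeated Elements," *Science of Computer Programming*, vol. 2, 1982.
17. Raz, R., and A. Tal, "Oracle Separation of BQP and PH," *J. ACM*, vol. 69, 2022.
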